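\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\title{On the asymptotic normality of kernel density estimators for
causal linear random fields: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Woodroofe on the
asymptotic normality of kernel density estimators for causal linear random
fields. The characteristic function of the estimator is computed directly,
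by integrating out one innovation at a time, and the dependence is
controlled by a single variance bound. The argument uses neither an
$m$-approximation nor any central limit theorem. It needs only one of the
four limit conditions of the original theorem, and only second moments. It
also shows that absolutely summable coefficients suffice in every
dimension under the minimal bandwidth condition, which answers a question
of Wang and Woodroofe.
\end{abstract}

\section{Introduction}

Let $\{\epsilon_j\}_{j\in\Zd}$ be i.i.d.\ random variables with mean zero
and finite variance, and consider the causal linear random field
\[
X_u=\sum_{v\succeq\zero}a_v\epsilon_{u-v},\quad u\in\Zd,
\qquad\text{where }\sum_{v\succeq\zero}a_v^2<\infty .
\]
Here $\succeq$ is the coordinatewise order, $\zero=(0,\dots,0)$ and
$\one=(1,\dots,1)$, and we put $a_v=0$ unless $v\succeq\zero$. When the
field is observed on $\Lambda_n=\{1,\dots,n\}^d$, its marginal density $p$
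is estimated by
\[
f_n(x)=\frac1{n^db_n}\sum_{u\in\Lambda_n}K\Big(\frac{x-X_u}{b_n}\Big),
\qquad x\in\R .
\]
Our standing assumptions are that the real kernel $K$ belongs to
$L^1(\R)\cap L^2(\R)$, as every bounded probability density does, and that
\begin{equation}\label{eq:bn}
b_n\to0\quad\text{and}\quad n^db_n\to\infty .
\end{equation}
The problem is to show that, for each $x$,
\begin{equation}\label{eq:AN}
(n^db_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\Rightarrow\mathcal N(0,\sigma_x^2),
\qquad \sigma_x^2=p(x)\int K^2(s)\dd s .
\end{equation}

For independent observations this goes back to Rosenblatt~\cite{Ros} and
Parzen~\cite{Par}. For $d=1$, Wu and Mielniczuk~\cite{WM}
proved~\eqref{eq:AN} by martingale approximation, when the coefficients
are absolutely summable and the innovations have a Lipschitz density. For
general $d$, Hallin et al.~\cite{HLT} used blocking, under fast polynomial
decay of the coefficients and a restriction on the bandwidth.
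El Machkouri~\cite{EM} combined an $m$-approximation with Lindeberg's
method. He needs only~\eqref{eq:bn} on the bandwidth and allows noncausal
and nonlinear fields, but in the linear case he requires
$\sum_v|v|_\infty^{5d/2}|a_v|<\infty$. Cheng et al.~\cite{CHL} combined
$m$-approximation with martingales for $d=2$; see~\cite[Remark~6]{WW} for
an error in that argument.

Our subject is Theorem~1 of Wang and Woodroofe~\cite{WW}, which allows
slower decay of the coefficients than~\cite{EM,HLT}. The only proof of it
that we know is theirs. It approximates the field by an $m_n$-dependent
one with $m_n\to\infty$, and proves a central limit theorem for
$m_n$-dependent arrays by blocking. The hypotheses of that theorem and the
approximation error are then handled by bounds on joint densities and by
the moment inequality of~\cite{WW2}, used in both $L^2$ and $L^\alpha$
with $\alpha>2$.

We work instead with the characteristic function of the estimator itself.
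List the sites in lexicographic order. Given the past, the conditional
characteristic function of a summand is a Lipschitz function of one linear
statistic, with Lipschitz constant of order $(b_n/n^d)^{1/2}$. A variance
bound therefore shows that the product of these conditional characteristic
functions is nearly deterministic, and Taylor's formula identifies the
limit.

The ingredients have known sources. Smoothing the kernel by integrating
out the newest innovation is the idea of Wu and Mielniczuk~\cite{WM}.
Dividing by a product of conditional characteristic functions is the
classical device behind the principle of conditioning; see
Jakubowski~\cite{Jak}. The lexicographic order is a familiar tool for
random fields; see Dedecker~\cite{Ded} and El Machkouri~\cite{EM}. The
variance bound comes from the Efron--Stein inequality~\cite{ES,Ste} and a
variant of Copson's inequality~\cite[Theorem~345]{HLP}. Our contribution
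is to combine them so that one estimate suffices. Each is proved below in
the form in which it is used.

Section~\ref{sec:main} states the result and deduces the theorem
of~\cite{WW}, and Section~\ref{sec:examples} gives further consequences.
The main argument is in Section~\ref{sec:CLT}, and its two lemmas are
proved in Section~\ref{sec:proofs}.

\section{Assumptions and the main result}\label{sec:main}

We need one smoothness condition and one dependence condition. Write
\[
X_u=a_\zero\epsilon_u+R_u,\qquad R_u=\sum_{v\ne\zero}a_v\epsilon_{u-v}.
\]

\begin{Cond}\label{cond:D}
The variable $a_\zero\epsilon_\zero$ has a density $q$ that is
$c_0$-Lipschitz for some $c_0<\infty$.
\end{Cond}

Such a density is bounded, because
$1\ge\int(q(y)-c_0|z|)_+\dd z=q(y)^2/c_0$ for every $y$. Hence $X_\zero$
has the bounded continuous density $p(y)=\E q(y-R_\zero)$.

To measure the dependence, set
\[
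\Theta_n=\frac1{n^{d/2}}
\bigg[\sum_{j\in\Zd}\Big(\sum_{u\in\Lambda_n}|a_{u-j}|\Big)^2\bigg]^{1/2}.
\]

\begin{Cond}\label{cond:C}
$b_n^{1/2}\Theta_n\to0$ as $n\to\infty$.
\end{Cond}

Wang and Woodroofe use instead the quantity
\[
\Delta_n=\sum_{k\in\Lambda_n}\frac{A_{k-\one}}{(k_1\cdots k_d)^{1/2}},
\qquad\text{where } A_k=\Big(\sum_{v\succeq k}a_v^2\Big)^{1/2}.
\]
The following comparison is proved in Section~\ref{sec:proofs}.

\begin{Lem}\label{lem:Delta}
For every $n\ge1$, $\Theta_n\le3^{d/2}\Delta_n$.
\end{Lem}

\begin{Thm}\label{thm:1}
Conditions~\ref{cond:D} and~\ref{cond:C} imply~\eqref{eq:AN} for every
$x\in\R$.
\end{Thm}

\begin{Rem}[The theorem of Wang and Woodroofe]\label{rem:WW}
Theorem~1 of~\cite{WW} asserts~\eqref{eq:AN} under~\eqref{eq:bn} and the
following hypotheses, in which
$X_{u,m}=\sum_{v\in\{0,\dots,m-1\}^d}a_v\epsilon_{u-v}$.
\begin{itemize}
\item[(i)] The variables $X_\zero$ and $X_{\zero,m}$, $m\ge1$, have
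uniformly bounded and uniformly Lipschitz densities.
\item[(ii)] The pairs $(X_\zero,X_u)$ and $(X_{\zero,m},X_{u,m})$,
$u\ne\zero$, $m\ge1$, have uniformly bounded densities.
\item[(iii)] $b_n^{1/2}\Delta_n\to0$.
\item[(iv)] For some integers $m_n\to\infty$,
\[
\frac1{b_n}\Big(\sum_{|v|_\infty\ge m_n}a_v^2\Big)^{1/2}\to0,\qquad
m_n^db_n\to0,\qquad \frac{m_n^d\log^dn}{n^db_n}\to0 .
\]
\item[(v)] $K$ is a bounded Lipschitz probability density, and
$\E|\epsilon_\zero|^\alpha<\infty$ for some $\alpha>2$.
\end{itemize}
Since $X_{\zero,1}=a_\zero\epsilon_\zero$, hypothesis (i) with $m=1$ gives
Condition~\ref{cond:D}. By Lemma~\ref{lem:Delta}, hypothesis (iii) gives
Condition~\ref{cond:C}. Thus Theorem~\ref{thm:1} contains their theorem in
full. Hypotheses (ii) and (iv) are not used, and (v) is used only to
ensure that $K\in L^1\cap L^2$.
\end{Rem}

Below, $C$ stands for finite constants, possibly different at each
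occurrence, that are independent of $n$.

\section{Examples and discussions}\label{sec:examples}

The proof of Theorem~\ref{thm:1} does not depend on this section. Up to a
reflection, $n^{d/2}\Theta_n$ is the $\ell^2$ norm of the convolution of
$\{|a_v|\}$ with the indicator of $\Lambda_n$. Young's inequality
$\|g*h\|_2\le\|g\|_1\|h\|_2$ therefore gives $\Theta_n\le\sum_v|a_v|$, and
we obtain the following.

\begin{Coro}\label{coro:1}
If Condition~\ref{cond:D} holds and $\sum_v|a_v|<\infty$,
then~\eqref{eq:AN} holds for every bandwidth satisfying~\eqref{eq:bn}.
\end{Coro}

This is the coefficient condition of Wu and Mielniczuk~\cite{WM}. Whether
it can be reached for $d\ge2$ was asked in~\cite[Remark~3]{WW}.

\begin{Example}
Let $|a_v|\le C(1+|v|_\infty)^{-\beta}$ with $\beta>d/2$, and let
$b_n=n^{-\gamma}$. Split the coefficients at $|v|_\infty=n$ and apply
Young's inequality to each part, taking the $\ell^1$ norm of the
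coefficients for the first and of the indicator for the second. This gives
\[
\Theta_n\le\sum_{|v|_\infty\le n}|a_v|
+n^{d/2}\Big(\sum_{|v|_\infty>n}a_v^2\Big)^{1/2}.
\]
The right-hand side is $O(1)$, $O(\log n)$ or $O(n^{d-\beta})$ according
as $\beta>d$, $\beta=d$ or $\beta<d$. So under Condition~\ref{cond:D},
\eqref{eq:AN} holds whenever
\[
\max\{0,2(d-\beta)\}<\gamma<d .
\]
This range is nonempty for every $\beta>d/2$, so some fields with
nonsummable coefficients are covered. By comparison,
\cite[Example~1]{WW} requires $\beta>3d/2$ and
$\gamma<d(2\beta-d)/(2\beta+d)$, while~\cite{HLT} requires
$\beta>\max\{d+3,2d+1/2\}$ and a restriction on $\gamma$.
\end{Example}

\section{Asymptotic normality by conditioning}\label{sec:CLT}

The size of the dependence enters only through the next inequality, which
is proved in Section~\ref{sec:proofs}.

\begin{Lem}\label{lem:var}
If $g:\R\to\mathbb C$ is $L$-Lipschitz and
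$W=\sum_{u\in\Lambda_n}g(R_u)$, then
\[
\|W-\E W\|_2\le\sqrt2\,\|\epsilon_\zero\|_2\,L\,n^{d/2}\,\Theta_n .
\]
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $x,t\in\R$; constants may depend on $t$. Suppressing $n$ from the
notation, put $N=n^d$, $b=b_n$, $\lambda=t/\sqrt{Nb}$ and
\[
Y_u=\lambda K\Big(\frac{x-X_u}b\Big),\qquad
S=\sum_{u\in\Lambda_n}Y_u=t\sqrt{Nb}\,f_n(x).
\]
By L\'evy's continuity theorem, we must show that
$\E e^{\ii(S-\E S)}\to e^{-t^2\sigma_x^2/2}$. For $r\in\R$ define
\[
\psi(r)=\E\exp\Big\{\ii\lambda
K\Big(\frac{x-r-a_\zero\epsilon_\zero}b\Big)\Big\}-1
=b\int\big(e^{\ii\lambda K(s)}-1\big)\,q(x-r-bs)\dd s ,
\]
and let $W=\sum_{u\in\Lambda_n}\psi(R_u)$. The density $q$ is bounded and
Lipschitz, so the inequalities $|e^{\ii y}-1|\le|y|$ and
$|\cos y-1|\le y^2/2$ give, uniformly in $r$ and $r'$,
\begin{equation}\label{eq:psi}
|\psi(r)|\le C\sqrt{\frac bN},\qquad
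|\psi(r)-\psi(r')|\le C\sqrt{\frac bN}\,|r-r'|,\qquad
|\re\psi(r)|\le\frac CN .
\end{equation}
Take $n$ so large that $|\psi|\le1/2$.

Let $\mathcal F_u$ be the $\sigma$-field generated by the $\epsilon_j$
with $j$ strictly before $u$ in the lexicographic order of $\Zd$. By
causality, $R_u$ is $\mathcal F_u$-measurable, and so are $R_w$ and $Y_w$
for all $w$ strictly before $u$. Since $\epsilon_u$ is independent of
$\mathcal F_u$, we have $\E(e^{\ii Y_u}\mid\mathcal F_u)=1+\psi(R_u)$.
Conditioning successively, from the last site of $\Lambda_n$ to the first,
we get
\begin{equation}\label{eq:one}
\E\prod_{u\in\Lambda_n}\frac{e^{\ii Y_u}}{1+\psi(R_u)}=1 .
\end{equation}
As $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, the first bound
in~\eqref{eq:psi} shows that this product equals $e^{\ii S-W-\rho}$, where
$|\rho|\le Cb$. By the third bound, $W+\rho$ and $\E W$ lie in a fixed
strip $\{|\re z|\le C\}$, on which $z\mapsto e^{-z}$ is Lipschitz.
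Hence~\eqref{eq:one} yields
\begin{align*}
\big|e^{-\E W}\,\E e^{\ii S}-1\big|
&=\Big|\E\Big[e^{\ii S}\big(e^{-\E W}-e^{-W-\rho}\big)\Big]\Big|\\
&\le C\big(\E|W-\E W|+b\big)\le C\big(b^{1/2}\Theta_n+b\big),
\end{align*}
where the last step is Lemma~\ref{lem:var} with the second bound
in~\eqref{eq:psi}. By Condition~\ref{cond:C}, therefore,
\[
\E e^{\ii(S-\E S)}=(1+o(1))\,e^{\E W-\ii\E S}.
\]

Finally, $\E\psi(R_u)=\E e^{\ii Y_u}-1$ and each $X_u$ has density $p$, so
\[
\E W-\ii\E S
=\int Nb\,\big(e^{\ii\lambda K(s)}-1-\ii\lambda K(s)\big)\,p(x-bs)\dd s .
\]
Here $Nb\lambda^2=t^2$, while $\lambda\to0$ and $b\to0$ by~\eqref{eq:bn}.
The integrand thus tends to $-t^2K^2(s)p(x)/2$, and its modulus is at most
$t^2K^2(s)\|p\|_\infty/2$. By dominated convergence,
$\E W-\ii\E S\to-t^2\sigma_x^2/2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

Up to the constant, Lemma~\ref{lem:Delta} is what the moment inequality
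of~\cite{WW2} gives for the linear field with coefficients $|a_v|$. In
this special case the weighted Cauchy--Schwarz argument for Copson's
inequality is enough, once the weights are truncated at $n$.

\begin{proof}[Proof of Lemma~\ref{lem:Delta}]
For $v\succeq\zero$, the number of $k\in\Lambda_n$ with $v\succeq k-\one$
is $\nu(v)=\prod_{\tau=1}^d\min(v_\tau+1,n)$. For $j\in\Zd$ and
$k\in\Lambda_n$, let $Q_{j,k}=\{v\in\Lambda_n-j:v\succeq k-\one\}$. This
is a product of $d$ intervals, each containing at most $n$ integers. Since
$\min(l,n)^{-2}\le l^{-2}+n^{-2}$ and $k_\tau\le n$,
\[
\sum_{v\in Q_{j,k}}\frac1{\nu(v)^2}
\le\prod_{\tau=1}^d\Big(\sum_{l\ge k_\tau}\frac1{l^2}+\frac1n\Big)
\le\frac{3^d}{k_1\cdots k_d}.
\]
By the definition of $\nu$ and the Cauchy--Schwarz inequality,
\[
\sum_{u\in\Lambda_n}|a_{u-j}|
=\sum_{k\in\Lambda_n}\sum_{v\in Q_{j,k}}\frac{|a_v|}{\nu(v)}
\le\sum_{k\in\Lambda_n}\frac{3^{d/2}}{(k_1\cdots k_d)^{1/2}}
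\Big(\sum_{v\in Q_{j,k}}a_v^2\Big)^{1/2}.
\]
Each $v\succeq k-\one$ belongs to $Q_{j,k}$ for exactly $n^d$ values of
$j$, so $\sum_j\sum_{v\in Q_{j,k}}a_v^2=n^dA_{k-\one}^2$. Taking $\ell^2$
norms in $j$ and using the triangle inequality, we obtain
$n^{d/2}\Theta_n\le3^{d/2}n^{d/2}\Delta_n$.
\end{proof}

Lemma~\ref{lem:var} is an instance of the Efron--Stein
inequality~\cite{ES,Ste}; the same coupling is used for random fields
in~\cite{EVW}. We include the standard argument.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $W^{(j)}$ be obtained from $W$ by replacing $\epsilon_j$ with a copy
$\epsilon'$ that is independent of all the innovations. This moves each
$R_u$ by at most $|a_{u-j}|\,|\epsilon_j-\epsilon'|$, so
\[
\|W-W^{(j)}\|_2\le\sqrt2\,\|\epsilon_\zero\|_2\,L
\sum_{u\in\Lambda_n}|a_{u-j}| .
\]
Enumerate $\Zd$ as $j_1,j_2,\dots$ and let
$\mathcal G_l=\sigma(\epsilon_{j_1},\dots,\epsilon_{j_l})$, with
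$\mathcal G_0$ trivial. The martingale $\E(W\mid\mathcal G_l)$ starts at
$\E W$ and converges to $W$ in $L^2$. By independence,
$\E(W\mid\mathcal G_{l-1})=\E(W^{(j_l)}\mid\mathcal G_l)$, so its $l$-th
increment is $\E(W-W^{(j_l)}\mid\mathcal G_l)$. Orthogonality of the
increments and Jensen's inequality now give
\[
\|W-\E W\|_2^2\le\sum_{j\in\Zd}\|W-W^{(j)}\|_2^2
\le2\,\|\epsilon_\zero\|_2^2\,L^2\,n^d\,\Theta_n^2 .\qedhere
\]
\end{proof}

\end{document}
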